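# AGNOSTIC DIMENSION REDUCTION FOR ROUGH MULTI-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-index model depends on an input in $\mathbb R^n$ through $k$ linear measurements. Known query algorithms for agnostically learning such models under Gaussian inputs reduce the dimension to $\mathrm{poly}(k,s,1/\varepsilon)$, where $s$ bounds the surface area or Lipschitz constant. Their running time is exponential in $s$. We reduce the dimension to $O(k/\varepsilon^2)$, which is optimal and independent of $s$, in time $\mathrm{poly}(n,k,1/\varepsilon,\log s)$. For fixed $k$ and $\varepsilon$, agnostic learning therefore takes time polynomial in both $n$ and $s$. We also obtain a proper agnostic learner for ReLU networks with bounded output, arbitrary depth and arbitrary weights. It makes polynomially many queries, and its running time is singly exponential in the number of units.

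## 1. Introduction

Many predictors read a high-dimensional input through a few linear measurements. Such multi-index models are classical in statistics [1], [2], and they include every neural network with a narrow first layer [3]. The usual way to learn one is to find a small subspace that carries the signal and then fit a function on that subspace. In the agnostic setting the labels are arbitrary, and the learner must compete with the best model in the class.

Query access makes agnostic dimension reduction possible under Gaussian inputs [4], [5]. However, the dimension obtained grows polynomially with the roughness $s$ of the model, and the learning time grows exponentially with $s$. This is restrictive for deep networks, whose roughness can itself be exponential in their size. To our knowledge, it has been open whether the time can be polynomial in $n$ and $s$ at fixed accuracy, even for $k=1$. We answer this question affirmatively for every fixed $k$. Our algorithm adjusts the covariance of a Gaussian perturbation until the perturbation is close to a symmetry of the labels, as seen by any $k$-index model of roughness $s$.

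We make two contributions:

1. We compute a subspace of dimension $O(k/\varepsilon^2)$ that preserves, up to $\varepsilon$, the correlation of the labels with every $k$-index model of roughness $s$. The cost is polynomial in $\log s$ (Proposition 6). The dimension is optimal, and $\Omega(n\log s)$ queries are necessary.
2. We agnostically learn these models in time $\mathrm{poly}(n)(s/\varepsilon)^{O(k/\varepsilon^2)}$ (Proposition 8). We properly learn networks with $S$ units in time $\mathrm{poly}(n,S,1/\varepsilon)+2^{\mathrm{poly}(S/\varepsilon)}$, with no condition on their weights (Proposition 9).

Section 2 states the problem and reviews earlier algorithms. Section 3 collects the required facts about Gaussian noise. Section 4 shows that a covariance satisfying a balance condition determines the desired subspace, and Section 5 computes such a covariance. Section 6 gives the learning algorithms, and Section 7 lists remaining questions. Background on Hermite expansions and concentration inequalities can be found in [6] and [7].

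## 2. Learning Multi-Index Models with Queries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Inner products and norms of functions are those of $L^2(\gamma)$, and the norm of a matrix is its operator norm. A query at $x$ returns a label $y\in[-1,1]$, drawn afresh from a distribution that depends only on $x$. Its mean $F(x)$ is an arbitrary Borel function, and deterministic labels are allowed. Running times refer to real arithmetic with exact Gaussian sampling and spectral decompositions. Throughout, $k,s\ge1$, $0<\varepsilon\le 1/2$ and $\operatorname{sgn}(0)=1$.

**Definition 1.** A function $h\in L^2(\gamma)$ is a *$k$-index model* if $h(x)=g(Wx)$ for a Borel function $g$ and some $W\in\mathbb R^{k\times n}$. It belongs to $\mathcal H(k,s)$ if also $\|h\|\le1$ and
$$
\tfrac12\,\mathbb E\,(h(x)-h(x'))^2\le s\sqrt t\qquad\text{for all }0<t\le\tfrac12, \tag{1}
$$
where $x,x'\sim\gamma$ are jointly Gaussian with cross-covariance $(1-t)I$.

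Condition (1) covers the two usual notions of roughness. A $\pm1$-valued function of Gaussian surface area $\Gamma$ satisfies it with $s=3\Gamma$. This follows from Ledoux's inequality, which gives $\Pr[h(x)\ne h(x')]\le2\Gamma\sqrt{u/\pi}$ at correlation $e^{-u}$ [8], [9, Lemma 15]. If instead $\|h\|\le1$ and $\mathbb E\|\nabla h\|^2\le s^2$, the Hermite expansion bounds the left side of (1) by $\min(1,ts^2)\le s\sqrt t$.

For a subspace $U$, let $P_U$ be the orthogonal projection onto it, and put $f_U=\mathbb E[f(x)\mid P_Ux]$.

**Definition 2.** A subspace $U$ is *$\varepsilon$-sufficient* for $\mathcal H(k,s)$ if
$$
|\langle F-F_U,h\rangle|\le\varepsilon\qquad\text{for all }h\in\mathcal H(k,s).
$$

The energy increment argument of Frieze and Kannan [10] shows that such a subspace of dimension at most $k/\varepsilon^2$ exists. Indeed, adding the row space of a violating model to $U$ raises $\|F_U\|^2$ by more than $\varepsilon^2$. This does not give an algorithm, because finding a violating model is itself an agnostic learning problem.

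De, Mossel and Neeman [5] apply principal component analysis to gradients of a smoothed version of $F$. They estimate the best correlation with a $k$-index model using $k^{\mathrm{poly}(s/\varepsilon)}$ queries, and suggest that a polynomial dependence on $s$ should be achievable. Their query count is independent of $n$, since the subspace is never written down.

Diakonikolas et al. [4] use smoothed gradients to compute an explicit subspace of dimension $\mathrm{poly}(k,s,1/\varepsilon)$. They obtain agnostic learners with running time $\mathrm{poly}(n)\,O(k)^{\mathrm{poly}(s/\varepsilon)}$, the best general bound that we know of. They also point to a lower bound of $2^{\Omega(s)}$ from [11], but that bound lets $k$ grow with $s$.

Both algorithms smooth isotropically at a single scale. We average over scales and adapt the shape of the smoothing. Each ingredient has a precedent. Hristache et al. [2] iteratively stretch a smoothing window in well-specified regression. Our scale-averaged matrix is a Gaussian analogue of the normalised influences of Iyer, Tal and Whitmeyer [12], who select $O(k/\varepsilon^2)$ coordinates of the Boolean cube. Our potential function is modelled on those for Tyler's estimator and the Forster transform [13], [14], which Hardt and Moitra [15] connect to robust subspace recovery from a point set. In our setting neither candidate coordinates nor such a point set is available, and the relevant directions may have to be located to accuracy $1/s$.

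## 3. Anisotropic Gaussian Noise

Let $\Sigma$ be symmetric with $0\preceq\Sigma\preceq I$. Draw $\mu\sim\mathcal N(0,I-\Sigma)$ and $z,z'\sim\gamma$ independently, and set
$$
x=\mu+\Sigma^{1/2}z,\qquad x'=\mu+\Sigma^{1/2}z'. \tag{2}
$$
Both points have law $\gamma$, and their cross-covariance is $I-\Sigma$. Define the noise operator and the associated bilinear form by
$$
N_\Sigma f(x)=\mathbb E_{\zeta\sim\gamma}\,f\big((I-\Sigma)x+(2\Sigma-\Sigma^2)^{1/2}\zeta\big), \tag{3}
$$
$$
D_\Sigma(f,h)=\langle f,h-N_\Sigma h\rangle=\langle f,h\rangle-\mathbb E f(x)h(x').
$$
We abbreviate $D_\Sigma(f,f)$ to $D_\Sigma(f)$. Condition (1) then reads $D_{tI}(h)\le s\sqrt t$.

Let $H_\alpha$ be the orthonormal Hermite polynomials in an eigenbasis of $\Sigma$, and let $\sigma_1,\dots,\sigma_n$ be the eigenvalues. Then
$$
N_\Sigma H_\alpha=\prod_i(1-\sigma_i)^{\alpha_i}H_\alpha. \tag{4}
$$
It follows that $D_\Sigma$ is symmetric, that $0\le D_\Sigma(f)\le\|f\|^2$, and that $D_{t\Sigma}(f)\le D_{tI}(f)$ for $0\le t\le1$. When $\Sigma=P_{U^\perp}$, we have $N_\Sigma f=f_U$.

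For $\Sigma\succ0$, define the rescaled smoothed gradient
$$
v_f^\Sigma(\mu)=\mathbb E_z\big[f(\mu+\Sigma^{1/2}z)\,z\big].
$$
Expectations involving $v_f^\Sigma$ are always over $\mu\sim\mathcal N(0,I-\Sigma)$. Bessel's inequality in $z$ gives $\mathbb E\|v^\Sigma_f\|^2\le\|f\|^2$.

**Proposition 1.** *Let $0\prec\Sigma\preceq I$ and $f,h\in L^2(\gamma)$. For $0<\delta<1$,*
$$
\int_\delta^1\mathbb E\langle v_f^{c\Sigma},v_h^{c\Sigma}\rangle\,\frac{dc}{c}=D_\Sigma(f,h)-D_{\delta\Sigma}(f,h). \tag{5}
$$
*Moreover, let $w$ be a unit vector, let $a>-1$, and suppose that $\Sigma'=\Sigma^{1/2}(I+aww^{\mathsf T})\Sigma^{1/2}\preceq I$. Then*
$$
D_{\Sigma'}(f)\le D_\Sigma(f)+a\,\mathbb E\langle w,v_f^\Sigma\rangle^2. \tag{6}
$$

*Proof.* By the bounds above, both sides of (5) and (6) are continuous in $f,h\in L^2(\gamma)$. We may therefore take $f$ and $h$ to be polynomials.

For a centred Gaussian vector with covariance $C(t)$ and a polynomial $p$, the Gaussian interpolation formula is $\frac{d}{dt}\mathbb Ep=\frac12\sum_{i,j}C'_{ij}(t)\,\mathbb E\,\partial_i\partial_jp$. Apply it to $f(x)h(x')$. For symmetric $\Delta$ this gives
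$$
\frac d{dt}D_{\Sigma+t\Delta}(f,h)=\mathbb E\big[\nabla f(x)^{\mathsf T}\Delta\nabla h(x')\big], \tag{7}
$$
where $x,x'$ follow (2) with $\Sigma+t\Delta$ in place of $\Sigma$.

The two points in (2) are independent and identically distributed given $\mu$. Gaussian integration by parts gives $v_f^\Sigma(\mu)=\Sigma^{1/2}\mathbb E[\nabla f(x)\mid\mu]$. Hence
$$
\frac d{dc}D_{c\Sigma}(f,h)=\frac1c\,\mathbb E\langle v_f^{c\Sigma},v_h^{c\Sigma}\rangle,
$$
and integration proves (5).

For (6), put $u=\Sigma^{1/2}w$ and $\varphi(t)=D_{\Sigma+tuu^{\mathsf T}}(f)$ for $t$ between $0$ and $a$. Equation (7) gives $\varphi'(t)=\mathbb E[\partial_uf(x)\partial_uf(x')]$, so $\varphi'(0)=\mathbb E\langle w,v_f^\Sigma\rangle^2$. Differentiating again,
$$
\varphi''(t)=-\mathbb E\big[\partial_u^2f(x)\,\partial_u^2f(x')\big]=-\mathbb E\big(\mathbb E[\partial_u^2f(x)\mid\mu]\big)^2\le0 .
$$
Thus $\varphi(a)\le\varphi(0)+a\varphi'(0)$ for either sign of $a$. ∎

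## 4. Symmetries and Balanced Covariances

Fix a smallest scale $0<\delta\le1/e$. For $0\prec\Sigma\preceq I$, define the positive semidefinite matrix
$$
M(\Sigma)=\int_\delta^1\mathbb E\big[v_F^{c\Sigma}(v_F^{c\Sigma})^{\mathsf T}\big]\frac{dc}c .
$$
By (5), its trace is bounded however small $\delta$ is:
$$
\operatorname{tr}M(\Sigma)=D_\Sigma(F)-D_{\delta\Sigma}(F)\le1. \tag{8}
$$

Translations by $\ker W$ form a group of symmetries of $g(Wx)$, whatever $g$ is [16, Proposition 1]. The next proposition uses this to confine the gradients at all scales to a single subspace.

**Proposition 2.** *Let $h(x)=g(Wx)$ be a $k$-index model, and let $\Pi$ be the orthogonal projection onto the row space of $W\Sigma^{1/2}$. Then $\operatorname{rank}\Pi\le k$, and $\Pi v_h^{c\Sigma}=v_h^{c\Sigma}$ almost surely for every $c\in(0,1]$.*

*Proof.* The vector $\sqrt c\,\Sigma^{1/2}(I-\Pi)z$ lies in $\ker W$. Therefore $h(\mu+\sqrt c\,\Sigma^{1/2}z)$ depends on $z$ only through $\Pi z$. The vector $(I-\Pi)z$ is centred and independent of $\Pi z$, so $(I-\Pi)v_h^{c\Sigma}=0$. ∎

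**Proposition 3.** *Every $k$-index model $h$ satisfies*
$$
|D_\Sigma(F,h)|\le\sqrt{k\|M(\Sigma)\|}\;\|h\|+\sqrt{D_{\delta I}(h)} .
$$

*Proof.* By Proposition 2, we may replace $v_F^{c\Sigma}$ by $\Pi v_F^{c\Sigma}$ in (5) for the pair $(F,h)$. The Cauchy–Schwarz inequality and (5) for the pair $(h,h)$ then give
$$
|D_\Sigma(F,h)-D_{\delta\Sigma}(F,h)|\le\sqrt{\operatorname{tr}(\Pi M(\Sigma))}\,\sqrt{D_\Sigma(h)}\le\sqrt{k\|M(\Sigma)\|}\;\|h\|.
$$
For the remaining term, $D_{\delta\Sigma}(F,h)^2\le D_{\delta\Sigma}(F)D_{\delta\Sigma}(h)\le D_{\delta I}(h)$. ∎

Proposition 3 is useful when $M(\Sigma)$ is small. This can be arranged by making $\Sigma$ tiny in every direction, but that would reduce no dimension. We therefore also require each direction of small noise to carry a share of the trace (8).

**Definition 3.** Let $U(\Sigma)$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at most $1/2$. For $0<\tau\le1$, a covariance $0\prec\Sigma\preceq I$ is *$\tau$-balanced* if

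1. $w^{\mathsf T}M(\Sigma)w\le12\tau$ for every unit vector $w\in\mathbb R^n$, and
2. $w^{\mathsf T}M(\Sigma)w\ge\tau$ for every unit vector $w\in U(\Sigma)$.

**Proposition 4.** *Let $\Sigma$ be $\tau$-balanced and let $U=U(\Sigma)$. Then $\dim U\le1/\tau$. Moreover, every $k$-index model $h$ satisfies*
$$
\dim U\le k+\|F-h\|^2/\tau, \tag{9}
$$
$$
|\langle F-F_U,h\rangle|\le10\sqrt{k\tau}\,\|h-h_U\|+2\sqrt{D_{\delta I}(h)} . \tag{10}
$$

*Proof.* Summing condition 2 over an orthonormal basis of $U$ and using (8) gives $\tau\dim U\le1$.

Let $\Pi$ be as in Proposition 2, and put $U_0=U\cap\ker\Pi$. Then $\dim U_0\ge\dim U-k$. For $w\in U_0$ we have $\langle w,v_F^{c\Sigma}\rangle=\langle w,v_{F-h}^{c\Sigma}\rangle$. Summing condition 2 over an orthonormal basis of $U_0$ and using (5),
$$
\tau\dim U_0\le\int_\delta^1\mathbb E\|v_{F-h}^{c\Sigma}\|^2\,\frac{dc}c\le\|F-h\|^2 .
$$
This proves (9).

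For (10), put $h_j=N_\Sigma^j(h-h_U)$ for $j\ge0$. By (3), noise operators map $k$-index models to $k$-index models. This includes the map $h\mapsto h_U$. Each $h_j$ is therefore a difference of two $k$-index models, and so is a $2k$-index model.

Now expand in the Hermite basis of (4). The function $h-h_U$ consists of those terms of $h$ that involve at least one coordinate in $U^\perp$. On each such term, the multiplier of $N_\Sigma$ lies in $[0,1/2)$. The form $D_{\delta I}$ is diagonal in the same basis, so
$$
\|h_j\|\le2^{-j}\|h-h_U\|,\qquad D_{\delta I}(h_j)\le4^{-j}D_{\delta I}(h).
$$
In particular $h_j\to0$, and telescoping gives
$$
\langle F-F_U,h\rangle=\langle F,h_0\rangle=\sum_{j\ge0}\langle F,h_j-h_{j+1}\rangle=\sum_{j\ge0}D_\Sigma(F,h_j).
$$
By Proposition 3 and condition 1, the $j$-th term has absolute value at most
$$
2^{-j}\Big(\sqrt{24k\tau}\,\|h-h_U\|+\sqrt{D_{\delta I}(h)}\Big).
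$$
Summing over $j$ proves (10), since $2\sqrt{24}<10$. ∎

## 5. Computing a Balanced Covariance

Write $\ell=\ln(1/\delta)$. To estimate $M(\Sigma)$, draw $c\in[\delta,1]$ with density $1/(c\ell)$, and draw the pair (2) with $c\Sigma$ in place of $\Sigma$. Query both points to obtain labels $y,y'$, and form
$$
X=\tfrac12\,\ell\,yy'\,\big(zz'^{\mathsf T}+z'z^{\mathsf T}\big). \tag{11}
$$
Given $c$ and $\mu$, the vectors $yz$ and $y'z'$ are independent with mean $v_F^{c\Sigma}(\mu)$. Hence $\mathbb EX=M(\Sigma)$.

The algorithm starts from $\Sigma=I$ and performs at most $\lfloor\ell/\tau\rfloor+1$ rounds of the following steps. Here $C$ is a sufficiently large absolute constant.

1. **Estimate.** Let $\widehat M$ be the average of $m=\lceil C(\ell/\tau)^2(n+\ln(\ell/\tau))\rceil$ fresh copies of (11).
2. **Shrink.** If a unit vector $w$ has $w^{\mathsf T}\widehat Mw>11\tau$, replace $\Sigma$ by $\Sigma^{1/2}(I-\frac12ww^{\mathsf T})\Sigma^{1/2}$.
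3. **Expand.** Otherwise, if a unit vector $w\in U(\Sigma)$ has $w^{\mathsf T}\widehat Mw<2\tau$, replace $\Sigma$ by $\Sigma^{1/2}(I+ww^{\mathsf T})\Sigma^{1/2}$.
4. **Stop.** If neither case applies, return $\Sigma$.

The searches for $w$ are eigenvalue computations.

**Proposition 5.** *With probability at least $0.99$, the algorithm returns a $\tau$-balanced covariance. It makes $O\big((\ell/\tau)^3(n+\ln(\ell/\tau))\big)$ queries and runs in time $\mathrm{poly}(n,\ell,1/\tau)$.*

*Proof.* We first check that $0\prec\Sigma\preceq I$ throughout. This is clear for a shrinking step. In an expanding step $ww^{\mathsf T}\preceq P_U$ for $U=U(\Sigma)$, and $P_U$ commutes with $\Sigma$. The new covariance is thus at most $\Sigma+\Sigma P_U\preceq I$.

Next, condition on the previous rounds. For a fixed unit vector $w$,
$$
|w^{\mathsf T}Xw|\le\ell\,|\langle w,z\rangle\langle w,z'\rangle|,
$$
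so $w^{\mathsf T}Xw$ has subexponential norm $O(\ell)$. The unit sphere has a $1/4$-net of size at most $9^n$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. Since $\tau\le\ell$, Bernstein's inequality [7] gives
$$
\Pr\big[\|\widehat M-M(\Sigma)\|>\tau\big]\le2\cdot9^n\exp(-c_0m\tau^2/\ell^2)
$$
for an absolute constant $c_0>0$. By a union bound, every estimate has error at most $\tau$ with probability at least $0.99$. We work on this event. The stopping rule then implies both conditions of Definition 3.

It remains to show that the algorithm stops. Consider the potential
$$
\Phi(\Sigma)=\int_\delta^1D_{c\Sigma}(F)\,\frac{dc}c-4\tau\log_2\det\Sigma .
$$
It is nonnegative, and $\Phi(I)\le\ell$. Each update has the form $\Sigma'=\Sigma^{1/2}(I+aww^{\mathsf T})\Sigma^{1/2}$, so $\det\Sigma'=(1+a)\det\Sigma$. Apply (6) to $c\Sigma$ and $c\Sigma'$, and integrate over $c$. This gives
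$$
\Phi(\Sigma')-\Phi(\Sigma)\le a\,w^{\mathsf T}M(\Sigma)w-4\tau\log_2(1+a).
$$
In a shrinking step, $a=-1/2$ and $w^{\mathsf T}M(\Sigma)w>10\tau$, so the change is at most $-5\tau+4\tau$. In an expanding step, $a=1$ and $w^{\mathsf T}M(\Sigma)w<3\tau$, so the change is at most $3\tau-4\tau$. Every update therefore lowers $\Phi$ by at least $\tau$, and there are at most $\ell/\tau$ updates. ∎

From now on we take $\delta=\varepsilon^4/(64s)^2$. Then $\ell=O(\log(s/\varepsilon))$, and (1) gives
$$
\sqrt{D_{\delta I}(h)}\le\varepsilon/8\qquad\text{for all }h\in\mathcal H(k,s). \tag{12}
$$
The following is our main result. The notation $\widetilde O$ hides a factor logarithmic in $k\ell/\varepsilon$.

**Proposition 6.** *There is an algorithm that, with probability at least $0.99$, returns an $\varepsilon$-sufficient subspace $U$ for $\mathcal H(k,s)$ with*
$$
\dim U\le400k/\varepsilon^2 .
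$$
*It makes $\widetilde O(nk^3\varepsilon^{-6}\log^3(s/\varepsilon))$ queries and runs in time $\mathrm{poly}(n,k,1/\varepsilon,\log s)$.*

*Proof.* Apply Proposition 5 with $\tau=\varepsilon^2/(400k)$ and return $U(\Sigma)$. Proposition 4 bounds the dimension. By (12), the right side of (10) is at most $\varepsilon/2+\varepsilon/4$. ∎

For squared loss, the dimension can be smaller, and it adapts to the quality of the best model. Let $\eta=\inf_{h\in\mathcal H(k,s)}\|F-h\|^2$. We have $\eta\le1$, and the algorithm need not know $\eta$.

**Proposition 7.** *With $\widetilde O(nk^3\varepsilon^{-3}\log^3(s/\varepsilon))$ queries and time $\mathrm{poly}(n,k,1/\varepsilon,\log s)$, one can find a subspace $U$ such that, with probability at least $0.99$,*
$$
\dim U\le k+200k\eta/\varepsilon
\qquad\text{and}\qquad
\|F-h_U\|^2\le\|F-h\|^2+\varepsilon\quad\text{for all }h\in\mathcal H(k,s).
$$

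*Proof.* Apply Proposition 5 with $\tau=\varepsilon/(200k)$. The dimension bound follows from (9). Put $b=\|h-h_U\|$. Orthogonality, (10) and (12) give
$$
\|F-h_U\|^2-\|F-h\|^2=2\langle F-F_U,h\rangle-b^2\le20\sqrt{k\tau}\,b-b^2+\varepsilon/2 .
$$
The right side is at most $100k\tau+\varepsilon/2=\varepsilon$. ∎

In particular, $\dim U\le k$ when $\eta<\varepsilon/(200k)$. We end the section with two lower bounds. The first shows that the dimension in Proposition 6 is optimal up to a constant factor.

**Example 1.** Let $\varepsilon\le1/10$, $J=\lfloor1/(100\varepsilon^2)\rfloor$, $n\ge kJ$ and $s\ge\sqrt k/\varepsilon^4$. We construct labels for which every $\varepsilon$-sufficient subspace has dimension at least $kJ$.

Split the first $kJ$ coordinates into blocks $x^{(1)},\dots,x^{(J)}\in\mathbb R^k$. With $\omega=200J^2$, set
$$
f_j(x)=\cos\big(\omega\|x^{(j)}\|^2\big),\qquad Z=\sum_jf_j,\qquad F=\operatorname{sgn}Z .
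$$
Since $\mathbb E\|\nabla f_j\|^2\le4\omega^2k\le s^2$, each $f_j$ lies in $\mathcal H(k,s)$. For $t\sim\mathcal N(0,1)$, $a>0$ and $b\in\mathbb R$, evaluating the Gaussian integral gives
$$
\big|\mathbb E\,e^{i(at^2+bt)}\big|\le(1+4a^2)^{-1/4}\le(2a)^{-1/2}. \tag{13}
$$
Hence $|\mathbb Ef_j|\le1/20$ and $|2\mathbb Ef_j^2-1|\le1/20$, so $\operatorname{Var}f_j\ge0.47$.

Let $\Delta_j$ be the difference between $f_j$ and an independent copy of it. The $\Delta_j$ are independent and symmetric, with $|\Delta_j|\le2$. Khintchine's inequality, with its sharp constant $1/\sqrt2$, gives
$$
\mathbb E|Z|\ge\frac12\,\mathbb E\Big|\sum_j\Delta_j\Big|\ge\frac{\mathbb E\big(\sum_j\Delta_j^2\big)^{1/2}}{2\sqrt2}\ge\frac{\mathbb E\sum_j\Delta_j^2}{4\sqrt{2J}}\ge0.16\sqrt J .
$$
By symmetry, $\langle F,f_j\rangle=\mathbb E|Z|/J\ge0.16/\sqrt J$ for every $j$.

If $\dim U<kJ$, there is a unit vector $u\perp U$ supported on the first $kJ$ coordinates. Some block has $\|u^{(j)}\|^2\ge1/J$. Averaging $f_j$ along $u$ and applying (13) shows that $|(f_j)_U|\le0.05/\sqrt J$ everywhere. Thus $\langle F-F_U,f_j\rangle\ge0.11/\sqrt J>\varepsilon$.

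**Example 2.** Let $s\ge5$. Suppose that an algorithm makes at most $Q$ queries and, with probability at least $2/3$, returns a $1/4$-sufficient subspace for $\mathcal H(1,s)$ of dimension at most $n/2$. We show that
$$
Q\ge\frac n4\log_2\frac{s^2}{22}-1 .
$$

Draw $w$ uniformly from the unit sphere. Put $h(x)=\sin(s\langle w,x\rangle)\in\mathcal H(1,s)$, and use the deterministic labels $F=\operatorname{sgn}h$. Then
$$
\langle F,h\rangle\ge\|h\|^2\ge0.49,\qquad |h_U|\le\exp\big(-s^2\|P_{U^\perp}w\|^2/2\big).
$$
Success therefore requires $\|P_{U^\perp}w\|\le2/s$.

For a fixed orthogonal projection $P$ of rank $p$ and $0<\beta<1$, we have $\Pr[\|Pw\|^2\le\beta p/n]\le(e\beta)^{p/2}$ [17, Lemma 2.2]. Taking $\beta=8/s^2$ and $p\ge n/2$, each fixed output succeeds with probability at most $(22/s^2)^{n/4}$. Once its randomness is fixed, the algorithm has at most $2^Q$ possible outputs. Hence $2^Q(22/s^2)^{n/4}\ge2/3$, which gives the claim.

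## 6. Agnostic Learning on the Reduced Space

Write $\mathcal L(h)=\mathbb E(h(x)-y)^2$, where $x\sim\gamma$. This differs from $\|F-h\|^2$ by a constant independent of $h$. When $h$ and the labels take values in $\{-1,1\}$, also write
$$
\operatorname{err}(h)=\Pr[h(x)\ne y]=\tfrac12(1-\langle F,h\rangle)=\tfrac14\mathcal L(h).
$$

**Proposition 8.** *Each of the following can be done with queries, with success probability at least $0.9$.*

1. *In time $\mathrm{poly}(n)(s/\varepsilon)^{O(k+k\eta/\varepsilon)}$, find a function whose loss $\mathcal L$ is at most $\inf_{h\in\mathcal H(k,s)}\mathcal L(h)+\varepsilon$.*
2. *For labels in $\{-1,1\}$, in time $\mathrm{poly}(n)(s/\varepsilon)^{O(k/\varepsilon^2)}$, find a classifier with error at most $\mathrm{opt}+\varepsilon$. Here $\mathrm{opt}$ is the infimum of $\operatorname{err}$ over the $\pm1$-valued members of $\mathcal H(k,s)$.*

*Proof.* It suffices to reach excess $O(\varepsilon)$ and then rescale $\varepsilon$. Compute $U$ by Proposition 7 for the first statement, and by Proposition 6 for the second. Put $d=\dim U$ and $r=\lceil\delta^{-1}\ln(1/\varepsilon)\rceil$, so that $(1-\delta)^r\le\varepsilon$.

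Let $p$ be the orthogonal projection of $F$ onto the polynomials of degree at most $r$ in $P_Ux$. This space has dimension
$$
B=\binom{r+d}{d}\le(r+1)^d=(s/\varepsilon)^{O(d)} .
$$
Each Hermite coefficient of $p$ is the mean of a variable $yH_\alpha(x)$ of variance at most one. By Markov's inequality, empirical means over $\lceil100B/\varepsilon^2\rceil$ Gaussian examples give a polynomial $\hat p$ with $\|\hat p-p\|\le\varepsilon$, with probability at least $0.99$.

For the first statement, return $\hat p$. Fix $h\in\mathcal H(k,s)$. By (4) and (12), the part of $h_U$ of degree above $r$ has squared norm at most $2D_{\delta I}(h)\le\varepsilon^2$. Hence $\|F-\hat p\|\le\|F-h_U\|+2\varepsilon$. Since $\|F-h_U\|\le2$, Proposition 7 gives $\mathcal L(\hat p)\le\mathcal L(h)+O(\varepsilon)$.

For the second statement, put $q=N_{\delta I}F_U$ and $\hat q=N_{\delta I}\hat p$. Then $\|q-\hat q\|\le2\varepsilon$. For every $\pm1$-valued $h\in\mathcal H(k,s)$, sufficiency of $U$ and (12) give
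$$
\mathbb E|q|\ge\langle q,h\rangle=\langle F_U,h\rangle-D_{\delta I}(F_U,h)\ge\langle F,h\rangle-2\varepsilon .
$$
For $\zeta\sim\gamma$, define the classifier
$$
g_\zeta(x)=\operatorname{sgn}\hat q\big((1-\delta)x+\sqrt{2\delta-\delta^2}\,\zeta\big).
$$
The function $\operatorname{sgn}\hat q$ depends only on $P_Ux$, and so
$$
\mathbb E_\zeta\langle F,g_\zeta\rangle=\langle q,\operatorname{sgn}\hat q\rangle\ge\mathbb E|q|-2\|q-\hat q\|\ge\langle F,h\rangle-6\varepsilon .
$$
Thus $\mathbb E_\zeta\operatorname{err}(g_\zeta)\le\mathrm{opt}+3\varepsilon$. By Markov's inequality, one draw has error at most $\mathrm{opt}+4\varepsilon$ with probability at least $\varepsilon/3$. Make $O(1/\varepsilon)$ draws, estimate their errors to within $\varepsilon$ on $O(\varepsilon^{-2}\log(1/\varepsilon))$ fresh examples, and return the best. ∎

**Remark 1.** We also have $B\le(d+1)^r$, so the same learners meet the bound $\mathrm{poly}(n)\,O(k)^{\mathrm{poly}(s/\varepsilon)}$ of [4]. For fixed $\varepsilon\le1/8$, the exponent $O(k)$ of $s$ in Proposition 8 is optimal. To see this, cut each of $k$ coordinate axes into $b=\lfloor s/(3k)\rfloor$ intervals of equal Gaussian mass, and label the $b^k$ cells by independent random signs. The surface area is at most $kb$, so the function lies in $\mathcal H(k,s)$. A learner making at most $b^k/4$ queries has expected error at least $3/8$.

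We now turn to networks. A *network with $S$ units* is a sequence of $S$ units, each applying an activation to an arbitrary affine function of the input and of the earlier units. The first $S-1$ activations are ReLUs. The last unit is the output. Its activation is fixed in advance to be either $\operatorname{sgn}$ or clipping to $[-1,1]$.

**Proposition 9.** *With $\mathrm{poly}(n,S,1/\varepsilon)$ queries and time $\mathrm{poly}(n,S,1/\varepsilon)+2^{\mathrm{poly}(S/\varepsilon)}$, one can find a network with $S$ units whose loss $\mathcal L$ is within $\varepsilon$ of the infimum over all such networks, with probability at least $0.9$.*

*Proof.* We first show that every such network lies in $\mathcal H(S,2^{S+1})$. It is an $S$-index model bounded by one. For each activation pattern of the first $j-1$ units, the pre-activation of unit $j$ is an affine function of $x$. A network with sign output is therefore determined by the signs of fewer than $2^S$ affine functions. Each of these signs has Gaussian surface area at most $(2\pi)^{-1/2}$, and so satisfies (1) with $s=2$. A union bound gives (1) for the network with $s=2^{S+1}$.

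Clipping $u$ to $[-1,1]$ gives $\frac12\int_{-1}^1\operatorname{sgn}(u-\theta)\,d\theta$. A network with clipped output is thus an average of networks with sign output. The left side of (1) is convex in $h$, so the same bound holds.

Apply Proposition 6 with $k=S$ and $s=2^{S+1}$. This takes polynomial time and gives a subspace $U$ of dimension $d=O(S/\varepsilon^2)$. For a network $h$ and $\zeta\sim\gamma$, put
$$
h^\zeta(x)=h(P_Ux+P_{U^\perp}\zeta).
$$
This is a network with $S$ units in the $d$ coordinates of $U$. We have $\mathbb E_\zeta\|h^\zeta\|^2=\|h\|^2$ and $\mathbb E_\zeta h^\zeta=h_U$. Consequently,
$$
\mathbb E_\zeta\,\mathcal L(h^\zeta)=\mathcal L(h)+2\langle F-F_U,h\rangle\le\mathcal L(h)+2\varepsilon .
$$
It is therefore enough to compete with networks on $U$.

These networks have $\mathrm{poly}(S/\varepsilon)$ parameters and are evaluated with $\mathrm{poly}(S/\varepsilon)$ arithmetic operations and comparisons. Their pseudo-dimension is at most a constant times the product of these two numbers [18]. Hence $\mathrm{poly}(S/\varepsilon)$ Gaussian examples estimate all their losses to within $\varepsilon$, with probability at least $0.99$ [19].

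Introduce a variable for each parameter and for the value of each unit on each example. The statement that some network has empirical loss at most $\theta$ becomes a Boolean combination of $\mathrm{poly}(S/\varepsilon)$ quadratic equations and inequalities in $\mathrm{poly}(S/\varepsilon)$ variables. Such a system can be decided, and an algebraic description of a solution found, in $2^{\mathrm{poly}(S/\varepsilon)}$ operations [20]. Taking the least feasible $\theta$ among the multiples of $\varepsilon$ gives a network with excess loss $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

**Remark 2.** The learner for deep networks in [4] assumes layers of bounded operator norm. It is improper and uses a number of examples exponential in the size of the network. For unrestricted weights, substituting $s=2^{O(S)}$ into the general bound of [4] gives a running time doubly exponential in $S$. A running time fully polynomial in $n$ and $1/\varepsilon$ is unlikely for proper learners: already for one halfspace, it would refute the small-set expansion hypothesis [4].

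## 7. Conclusions and Future Work

We showed that, given queries, the roughness of a multi-index model need not affect the dimension of the reduced problem, and that it affects the cost of the reduction only through its logarithm. The dimension $O(k/\varepsilon^2)$ is optimal for a sufficient subspace. The resulting agnostic learners run in time polynomial in $n$ and $s$ for fixed $k$ and $\varepsilon$.

Several questions remain. For fixed $k$ and $\varepsilon$, the query complexity of the reduction lies between $\Omega(n\log s)$ and $\widetilde O(n\log^3s)$. We do not claim that the dependence on $\varepsilon$ in the exponents of Proposition 8 is optimal. Our results assume Gaussian inputs and bounded labels. Finally, a version of the algorithm that represents the covariance implicitly might extend the logarithmic dependence on $s$ to the dimension-free tolerant testing problem of [5].
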